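# Counting Down to Termination: Optimal Within-Episode Step-Sizes for Standard and Implicit SARSA

Claude

*Autonomous unpublished manuscript*

## Abstract

In an episodic task, the step-size of SARSA can be indexed by the time elapsed in the current episode. Kim and Laber run implicit SARSA this way, with a decreasing schedule, although their theory concerns a clock that is never reset. We ask which within-episode schedules are stable and which is best. We give a necessary and sufficient stability condition for unprojected standard and implicit SARSA with linear features, and deduce that the step-size should *increase* as termination approaches. For undiscounted episodes of length at most $L$, a stable nonincreasing schedule can spend a total step-size of at most $8$ on its bootstrapped updates. The maximum over all stable schedules is $\sqrt{2L}+O(\log L)$. A step-size proportional to $(L-t)^{-1/2}$ has worst-case cumulative prediction error $\Theta(L^{3/2})$, which is optimal, while the best nonincreasing schedule has error $\Theta(L^3)$. We also locate the discount factor above which a restarted polynomial schedule is unstable for every initial step-size.

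## 1 Introduction

Analyses of temporal difference (TD) methods almost always use a constant or decreasing step-size. Kim and Laber [5] follow this convention in their study of implicit Q-learning and SARSA, whose updates divide the step-size $\beta_t$ by $1+\beta_t\|\phi_t\|^2$. Their continuous-state experiments do something different. There the step-size is $\beta_0/(t+1)^{2/3}$, with $t$ counted *within an episode*, so the same schedule is replayed in every episode.

A replayed schedule does not anneal the noise. It decides how strongly a state is updated relative to the successor from which it bootstraps. This leads to the question of this paper: **which within-episode schedules keep SARSA stable, and which of them learns fastest?** The answer reverses the usual ordering. In the worst case, a suitable increasing schedule beats every constant or decreasing one by a polynomial factor in the horizon.

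### 1.1 Related Works

**Convergence analysis.** Tsitsiklis and Van Roy [15] proved convergence of on-policy linear TD. Finite-time bounds for Markovian data appear in [1, 13], and for projected SARSA in [17]. Lee and Orabona [8, 9] obtain curvature-free rates without projection, with a step-size or burn-in that depends on the mixing time. Palmborg [10] treats episodic SARSA with one update per episode. Ryzhov, Frazier and Powell [11] derive stage-dependent step-sizes for look-up tables from a bias–variance calculation. We know of no earlier characterization or optimization of replayed schedules under function approximation.

**Implicit updates.** Implicit TD was proposed in [14] and developed in [6]. Its extension to control is [5]. The finite-time bounds in [5, 6] use a projection and a nonincreasing global schedule.

**Weighted updates and worst-case bounds.** Unequal weighting of on-policy updates is known to cause divergence [2], and contraction conditions that prevent it are given in [4, 7]. These conditions concern the mean dynamics and do not say how large the steps may be. The closest work in method is that of Schapire and Warmuth [12], who bound the loss of a modified TD algorithm on arbitrary data sequences. We borrow their comparator form of guarantee and their use of the squared distance to the comparator as a potential. We also use storage functions in the sense of Willems [16], and the classical link between positive tridiagonal forms and chain sequences [3].

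### 1.2 Contributions

Every result holds for both standard and implicit SARSA, without projection.

- **An exact stability criterion.** A schedule is stable if and only if a family of scalar quadratic forms is nonnegative (Theorem 4.1).
- **The step-size budget of an episode.** Without discounting, the budget is at most $8$ for nonincreasing schedules and is $\sqrt{2L}+O(\log L)$ in general (Theorem 4.2).
- **An optimal schedule.** A countdown schedule has a finite-time bound under any behavioral policy (Theorem 4.3). Its worst-case error has the optimal order $L^{3/2}$, against $L^3$ for nonincreasing schedules (Theorem 4.4).
- **Restarted polynomial decay.** The schedule $\beta_0/(t+1)^s$ has a critical discount factor $1-s^2/8+O(s^3)$ (Theorem 4.5).

## 2 Background

**Episodes.** An episode of length $\ell$ is a sequence of state-action features $\phi_t\in\mathbb R^d$ and rewards $R_t$, for $0\le t<\ell$. All vector norms are Euclidean, and $\|\phi_t\|\le1$. Termination is encoded by $\phi_\ell=0$. Every episode is finite and has length at most the horizon $L\in\mathbb N\cup\{\infty\}$. The discount factor is $\gamma\in(0,1]$.

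**Standard and implicit SARSA.** A *schedule* is a positive sequence $\beta=(\beta_t)_{0\le t<L}$, used identically in every episode. The update is
$$
\theta_{t+1}=\theta_t+\tilde\beta_t\big(R_t+\gamma\phi_{t+1}^\top\theta_t-\phi_t^\top\theta_t\big)\phi_t,
\qquad
\tilde\beta_t=\frac{\beta_t}{1+\iota\beta_t\|\phi_t\|^2}. \tag{1}
$$
Here $\iota=0$ gives standard SARSA and $\iota=1$ gives the implicit algorithm of [5]. Each episode starts from the last iterate of the previous one. When needed, we write $\theta_{n,t}$ for step $t$ of episode $n\ge1$. With a single action, (1) coincides with the corresponding versions of TD(0) and Q-learning.

**Stability.** With zero rewards, an episode acts linearly: $\theta_\ell=M\theta_0$. We call $M$ the *episode matrix*. A schedule is *stable* if $\sup_n\|\theta_{n,0}\|<\infty$ for every dimension, initial vector and sequence of zero-reward episodes.

The *tail from $j$* is the schedule $(\beta_t)_{j\le t<L}$, with horizon $L-j$. Tails of stable schedules are stable, because an episode may begin with zero features.

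**Worst-case error.** Fix an exploration rate $\epsilon\in[0,1)$. With zero rewards every true action-value is zero, so $\phi_t^\top\theta_t$ is the prediction error. Define
$$
\mathcal L(\beta)=\sup\ \mathbb E\sum_{n\ge1}\sum_t\big(\phi_{n,t}^\top\theta_{n,t}\big)^2 .
$$
The supremum is over finite zero-reward Markov decision processes (MDPs) of horizon $L$, their feature maps, and unit initial vectors. Actions are chosen $\epsilon$-greedily.

## 3 Policy Control with a Countdown Schedule

We start with an exact expression for the effect of one episode on the norm.

**Proposition 3.1 (Energy identity).** *For a zero-reward episode, let $y_t=\tilde\beta_t(\phi_t-\gamma\phi_{t+1})^\top\theta_t$ and $q_t=\gamma q_{t-1}+y_t$, with $q_{-1}=0$. Then*
$$
\|\theta_0\|^2-\|\theta_\ell\|^2=\sum_{t<\ell}\Big\{2\big(\beta_t^{-1}+\iota\|\phi_t\|^2+\gamma\phi_t^\top\phi_{t+1}\big)q_ty_t-\|\phi_t\|^2y_t^2\Big\}. \tag{2}
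$$

The identity suggests the right schedule. If $\gamma=1$, then $2q_ty_t=q_t^2-q_{t-1}^2+y_t^2$. After summation by parts, the step-sizes contribute $y_t^2/\beta_t+(\beta_t^{-1}-\beta_{t+1}^{-1})q_t^2$ at time $t$. The features add cross terms of size $|q_ty_t|$ and of either sign. Absorbing them calls for $\beta_t^{-1}-\beta_{t+1}^{-1}\gtrsim\beta_t$, which points to $\beta_t\propto(L-t)^{-1/2}$.

For finite $L$ and any $\gamma$, we therefore define the *countdown schedule*
$$
\beta_t=\frac1{6\sqrt{h_t}},\qquad h_t=\sum_{k=0}^{L-t-1}\gamma^{2k}. \tag{3}
$$
The effective horizon $H=h_0$ is of order $\min\{L,(1-\gamma)^{-1}\}$, and equals $L$ when $\gamma=1$.

> **Algorithm 1: Countdown (implicit) SARSA**
>
> 1. At the start of each episode, set $t=0$ and choose an action from the current policy.
> 2. Observe $R_t$ and the next state. Choose the next action, or set $\phi_{t+1}=0$ if the episode has terminated.
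> 3. Apply (1) with the step-size (3), and update the policy.
> 4. Increase $t$ and return to step 2 until termination.

Rewards are handled by a one-step inequality. For a comparator $\theta^\circ\in\mathbb R^d$, write
$$
x_t=\theta_t-\theta^\circ,\qquad p_t=\phi_t^\top x_t,\qquad \delta_t^\circ=R_t+(\gamma\phi_{t+1}-\phi_t)^\top\theta^\circ .
$$
Thus $p_t$ is the prediction error relative to $\theta^\circ$, with $p_\ell=0$, and $\delta^\circ_t$ is the TD error of $\theta^\circ$.

**Proposition 3.2 (One-step inequality).** *Let $m_t=1+\beta_t(\iota\|\phi_t\|^2+\gamma\phi_t^\top\phi_{t+1})$, so that $|m_t-1|\le2\beta_t$. Suppose $\kappa\ge0$ and $D:=2m_t-\kappa m_t^2-\beta_t\|\phi_t\|^2>0$. Then*
$$
\|x_{t+1}\|^2-\|x_t\|^2+\kappa\beta_tp_t^2\le\beta_tF\,(\gamma p_{t+1}+\delta_t^\circ)^2,
\qquad F:=\kappa+\frac{(\kappa m_t-1)^2}{D}\le\frac1D. \tag{4}
$$

## 4 Non-Asymptotic Analysis of Within-Episode Schedules

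### 4.1 Stability and the Step-Size Budget

For $y\in\mathbb R^\ell$ and $u\in[-1,1]^\ell$, put $u_\ell=0$, $q_{-1}=0$ and $q_t=\gamma q_{t-1}+y_t$. Define
$$
\mathcal E(u,y)=\sum_{t<\ell}\Big\{2\big(\beta_t^{-1}+\iota u_t^2+\gamma u_tu_{t+1}\big)q_ty_t-u_t^2y_t^2\Big\}.
$$

**Theorem 4.1 (Exact stability criterion).** *The following are equivalent.*

- *(i) The schedule is stable.*
- *(ii) Every episode matrix has operator norm at most one.*
- *(iii) $\mathcal E(u,y)\ge0$ for all finite $\ell\le L$, all $u\in[-1,1]^\ell$ and all $y\in\mathbb R^\ell$.*

*Instability is realized in finite zero-reward MDPs as follows.*

- *(a) Suppose $L=\infty$, $\sum_t\beta_t=\infty$, and the schedule is unstable. Then some deterministic single-action chain with two features has an episode matrix of spectral radius greater than one.*
- *(b) Suppose the tail from $1$ is unstable. Then on some finite MDP of horizon $L$, $\epsilon$-greedy SARSA diverges exponentially, almost surely, from every nonzero initial vector. Moreover, $\mathcal L(\beta)=\infty$.*

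Define the *budget* of a schedule by $\mathcal B(\beta)=\sum_{t=0}^{L-2}\beta_t$. The last step is omitted because it never bootstraps.

**Theorem 4.2 (Step-size budget).** *Let $\gamma=1$ and $4\le L<\infty$.*

- *(a) Every stable nonincreasing schedule has $\beta_0\le8/(L-1)$, and hence $\mathcal B(\beta)\le8$.*
- *(b) Every stable schedule has $\beta_t\le\sqrt{2/(L-t)}$ for $t\le L-2$, and $\mathcal B(\beta)\le\sqrt{2L}+O(\log L)$.*
- *(c) The increasing schedule*
$$
\beta_t=\frac1{1+z_t},\qquad z_L=1,\qquad z_t=z_{t+1}+\frac1{z_{t+1}}, \tag{5}
$$
*is stable. It satisfies $\beta_{L-k}=(2k)^{-1/2}+O(1/k)$ and $\mathcal B(\beta)=\sqrt{2L}+O(\log L)$.*

**Remark (Comparison on step-size conditions).** Stability is not monotone in the step-sizes. For large $L$, lowering every entry of (5) to its smallest entry gives an unstable schedule, by part (a). Also, the optimal budgets of the standard and implicit algorithms agree up to $O(\log L)$. In this worst-case sense, the gain comes from the shape of the schedule and not from the implicit correction.

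### 4.2 Finite-time Analysis of the Countdown Schedule

**Theorem 4.3 (Finite-time bound).** *Let $L<\infty$ and $\gamma\in(0,1]$. For every sequence of episodes, every $\theta^\circ$ and every $N$, Algorithm 1 satisfies*
$$
\sum_{n\le N}\sum_t\big\{\phi_{n,t}^\top(\theta_{n,t}-\theta^\circ)\big\}^2\le42\,H^{3/2}\|\theta_{1,0}-\theta^\circ\|^2+63\,H^2\sum_{n\le N}\sum_t(\delta^\circ_{n,t})^2 .
$$

**Theorem 4.4 (Optimality and separation).** *Let $4\le L<\infty$.*

- *(a) For $\gamma\in[1/2,1]$,*
$$H^{3/2}/576\le\inf_\beta\mathcal L(\beta)\le42H^{3/2}.$$
- *(b) For $\gamma=1$,*
$$\tfrac13\lfloor L/4\rfloor^3\le\inf_{\beta\ \mathrm{nonincreasing}}\mathcal L(\beta)\le500L^3.$$

**Remark (Comparison on assumptions and guarantees).** Theorem 4.3 needs none of the projection, ergodicity and Lipschitz-policy assumptions of [5, 17], and its conclusion is of a different kind. If some $\theta^\circ$ has zero TD error on the data, the total squared error over all episodes is finite. Taking $\theta^\circ=0$ shows that bounded rewards give bounded time-averaged squared predictions under any policy improvement rule. The theorem does not assert convergence of the policy.

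### 4.3 Restarted Polynomial Schedules

Let $L=\infty$, $s\in(0,1)$, $w_t=(t+1)^{-s}$ and $\beta_t=\beta_0w_t$. Define
$$
\gamma_c(s)=\inf_v\frac{\sum_tw_tv_t^2}{\sum_tw_tv_tv_{t+1}},
$$
where $v$ ranges over finitely supported real sequences for which the denominator is positive.

**Theorem 4.5 (Critical discount factor).** *We have*
$$
\frac{2\sqrt{1-s}}{2-s}\le\gamma_c(s)\le\frac{2\sqrt{1+s}}{2+s}. \tag{6}
$$

- *(a) If $\gamma>\gamma_c(s)$, then for every $\beta_0>0$ the iterates diverge geometrically on some deterministic single-action chain with one feature.*
- *(b) If $\gamma<\gamma_c(s)$, put $g=\gamma\{\gamma_c(s)-\gamma\}$. For $\beta_0\le g/24$ the schedule is stable, and every episode satisfies*
$$
\|x_\ell\|^2+\frac g4\sum_t\beta_tp_t^2\le\|x_0\|^2+\frac2g\sum_t\beta_t(\delta_t^\circ)^2 .
$$

**Remark (Comparison with contraction conditions).** A weighted-norm contraction argument of the kind used in [4] asks for $\gamma^2w_t\le w_{t+1}$, which allows only $s=O(1-\gamma)$. By (6), the true critical exponent is asymptotic to $\sqrt{8(1-\gamma)}$ as $\gamma\to1$. At $\gamma=0.99$, contraction allows $s$ up to about $0.029$. The true threshold lies between $0.247$ and $0.329$.

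## 5 Numerical Examples

These examples are direct calculations, not simulations.

**Decreasing schedule.** The continuous-state experiments in [5] use $s=2/3$ and $\gamma=0.99$, whereas (6) gives $\gamma_c(2/3)<0.969$. Six states suffice for divergence. For $v=(2,4,5,5,4,2)$,
$$
\sum_tw_tv_t^2\approx42.703,\qquad0.99\sum_tw_tv_tv_{t+1}\approx42.858 .
$$
With scalar features $\eta v_t$ and zero rewards, Lemma E.1 shows that each episode multiplies $\theta$ by about $1+0.155\beta_0\eta^2$ when $\eta$ is small. This is consistent with the theorems of [5], which do not reset the clock. It says nothing about their particular benchmarks.

**Increasing schedule.** Take $\gamma=1$ and $L=10^4$. Every entry of a stable nonincreasing schedule is below $0.00081$. The stable schedule (5) starts above $0.007$ and ends with $10/39,\ 2/7,\ 1/3$.

## 6 Conclusion

When the step-size clock is reset at each episode, the schedule should count down to termination. Without discounting, this raises the stable budget from a constant to about $\sqrt{2L}$ and lowers the worst-case prediction error from order $L^3$ to the optimal order $L^{3/2}$.

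These results are worst-case over the features, and the separation is proved only for $\gamma=1$. The upper bounds do not cover multi-action Q-learning, or time-outs at which the algorithm continues to bootstrap. A natural next question is how best to combine a countdown within episodes with a decay across episodes when the rewards are noisy.

## Appendix A. Proofs of Propositions 3.1 and 3.2

Write (1) as $x_{t+1}=x_t-y_t\phi_t$, with $y_t=\tilde\beta_t(p_t-\gamma\phi_{t+1}^\top x_t-\delta_t^\circ)$. Since $\phi_{t+1}^\top x_t=p_{t+1}+y_t\phi_t^\top\phi_{t+1}$, we have
$$
p_t-\gamma p_{t+1}-\delta_t^\circ=\frac{m_t}{\beta_t}y_t,
\qquad
\|x_t\|^2-\|x_{t+1}\|^2=2y_tp_t-\|\phi_t\|^2y_t^2. \tag{7}
$$

**Proof of Proposition 3.1.** Take $\theta^\circ=0$ and zero rewards. Because $q_{-1}=p_\ell=0$,
$$
\sum_ty_tp_t=\sum_t(q_t-\gamma q_{t-1})p_t=\sum_tq_t(p_t-\gamma p_{t+1})=\sum_t\frac{m_t}{\beta_t}q_ty_t .
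$$
Summing the second identity in (7) gives (2). ∎

**Proof of Proposition 3.2.** Put $P=\gamma p_{t+1}+\delta_t^\circ$ and $\zeta=y_t/\beta_t$, so that $p_t=P+m_t\zeta$. By (7), the left side of (4) equals
$$
\beta_t\{\kappa P^2+2(\kappa m_t-1)P\zeta-D\zeta^2\}.
$$
Its maximum over $\zeta$ is $\beta_tFP^2$. Finally, $FD=1-\kappa\beta_t\|\phi_t\|^2\le1$. ∎

## Appendix B. Proofs of the Stability Results

### B.1 Proof of Theorem 4.1

**(i) ⇔ (ii).** Clearly (ii) implies (i). Conversely, suppose $\|Mx\|>1$ for a unit vector $x$. Before each episode, apply to all its features an orthogonal map that takes $x$ to the direction of the current iterate. Each episode then multiplies the norm by $\|Mx\|$.

**(iii) ⇒ (ii).** Given an episode and $\theta_0$, take $y$ from Proposition 3.1. Set $u_t=\pm\|\phi_t\|$, choosing the signs successively so that $u_tu_{t+1}q_ty_t\le0$. By Cauchy–Schwarz, the right side of (2) is at least $\mathcal E(u,y)\ge0$.

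**(ii) ⇒ (iii).** Suppose $\mathcal E(u,y)<0$. By continuity we may assume $|u_t|<1$ for all $t$. Put $\xi_t=-\sum_{k<t}y_ku_k$. Starting from $\chi_\ell=0$, define
$$
\chi_t=\gamma\chi_{t+1}+(\beta_t^{-1}+\iota u_t^2)y_t-(u_t-\gamma u_{t+1})\xi_t .
$$
For small $\eta>0$, the planar features $\phi_t=(\eta\chi_t,u_t)$ have norm at most one. Start from $\theta_0=(1/\eta,0)$.

We claim that $\theta_t=(1/\eta+O(\eta),\ \xi_t+o(1))$ as $\eta\to0$. If this holds at time $t$, the update coefficient $\tilde\beta_t(\phi_t-\gamma\phi_{t+1})^\top\theta_t$ tends to
$$
\frac{\chi_t-\gamma\chi_{t+1}+(u_t-\gamma u_{t+1})\xi_t}{\beta_t^{-1}+\iota u_t^2}=y_t ,
$$
and the claim follows at time $t+1$. Hence the right side of (2) tends to $\mathcal E(u,y)<0$. So (ii) fails, and it fails in dimension two.

**Part (a).** Take a planar episode of length $\ell$ and a unit vector $x$ with $\|Mx\|>1$. We prolong the episode so as to turn $Mx$ back toward $x$, using the classical device of many projections at small angles.

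Keep $\phi_\ell=0$, now at a nonterminal state. Among the times $t>\ell$, choose a parity class on which $\sum\min(\beta_t,1)=\infty$, and use zero features on the other class. At a time in the chosen class, take the feature $\min(1,\beta_t^{-1/2})e$ with $\|e\|=1$. The step matrix is then
$$
I-\alpha_tee^\top,\qquad\tfrac12\min(\beta_t,1)\le\alpha_t\le1 .
$$
A long block of such steps approximates the projection $I-ee^\top$ as closely as desired, wherever the block starts.

Let $\psi$ be the angle from $Mx$ to $x$. Project successively onto $N$ lines spaced by the angle $\psi/N$. This maps $Mx$ to $\cos^N(\psi/N)\|Mx\|\,x$. For large $N$, the composition of $M$ with these projections therefore has an eigenvalue greater than one. By continuity of eigenvalues, sufficiently long blocks give a finite episode whose matrix has spectral radius greater than one. Assigning one state to each time step gives the chain.

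**Part (b).** Since the tail from $1$ is unstable, there is a planar episode with $\phi_0=0$ and, after a rotation, $\|Me_1\|>1$. Replace $\phi_0$ by a small positive multiple of $e_1$. Then multiply all features by a factor slightly below one, chosen so that $M$ is invertible. This is possible because $\det M$ is a rational function of the factor and equals one at zero. By continuity, we still have $\|Me_1\|>1$.

On the closed unit disc, define
$$
f(\zeta)=\log\big(1-\|\zeta\|^2+\|M\zeta\|^2\big).
$$
This function is continuous, $f(e_1)>0$, and $f(\zeta)\ge-C\|\zeta\|^2$ for some $C>0$. Choose $c>0$ and $\nu\in(0,1)$ such that $f(\zeta)\ge c$ whenever $\zeta_1\ge1-\nu$. Then choose $d\ge2$ with $2C/d<(1-\epsilon)c$.

Let $\mathcal U$ be a finite set of $d\times2$ matrices with orthonormal columns such that:

- $\max_{U\in\mathcal U}(Ue_1)^\top x\ge1-\nu$ for every unit $x\in\mathbb R^d$;
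- $\mathcal U$ is closed under signed permutations of the rows.

The average of $UU^\top$ over $\mathcal U$ commutes with all signed permutations and has trace two, so it equals $(2/d)I$.

The MDP has a start state with one action for each $U\in\mathcal U$. That action has feature $U\phi_0$ and leads along its own deterministic path with features $U\phi_1,U\phi_2,\dots$. This episode maps $\theta$ to $\theta+U(M-I)U^\top\theta$, so it changes $\log\|\theta\|^2$ by $f(U^\top\theta/\|\theta\|)$.

A greedy action maximizes $(Ue_1)^\top\theta$ and gives an increment of at least $c$. A uniformly random action gives a mean increment of at least $-2C/d$. The increments are therefore bounded, with conditional mean at least $(1-\epsilon)c-2C/d>0$. The strong law for bounded martingale differences gives exponential divergence almost surely.

Greedy choices occur infinitely often. At each of them the first prediction is at least $(1-\nu)\|\phi_0\|\|\theta\|$. Hence $\mathcal L(\beta)=\infty$. ∎

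### B.2 Preliminary Lemmas

In this subsection $L<\infty$ and $b_t=\beta_t^{-1}+\iota$.

**Lemma B.1.** *Suppose the tail from $j\le L-2$ is stable. Let $j\le t\le L-2$. For real $y_j,\dots,y_t$, put $q_{j-1}=0$ and $q_k=\gamma q_{k-1}+y_k$. Then*
$$
S_t:=\sum_{k=j}^t\big(2b_kq_ky_k-2\gamma|q_ky_k|-y_k^2\big)\ge\gamma^2q_t^2. \tag{8}
$$
*Consequently, there are numbers $K_{j+1},\dots,K_{L-1}\ge1$ with $\gamma^2K_{j+1}=2b_j-2\gamma-1$ such that, for $j<t\le L-2$,*
$$
K_t>1,\qquad\gamma^2K_{t+1}\le K_t-\frac{(|K_t-b_t|+\gamma)^2}{K_t-1}. \tag{9}
$$

**Proof.** Apply Theorem 4.1(iii) to the tail, on the times $j,\dots,t+1$. Take $y_{t+1}=-\gamma q_t$, so that $q_{t+1}=0$. Take $u_k=\pm1$ with $u_ku_{k+1}q_ky_k\le0$. Then $\mathcal E=S_t-\gamma^2q_t^2$, which proves (8).

Define $K_{t+1}=\gamma^{-2}\inf\{S_t:q_t=1\}\ge1$. The value of $K_{j+1}$ is immediate. For $t>j$, setting $q_t=1$ and $y_t=y$ means $\gamma q_{t-1}=1-y$. Since $S_{t-1}$ is even and homogeneous of degree two,
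$$
\gamma^2K_{t+1}\le K_t(1-y)^2+2b_ty-2\gamma|y|-y^2\qquad\text{for all real }y .
$$
If $(K_t-b_t)y\ge0$, the right side equals $K_t+(K_t-1)y^2-2(|K_t-b_t|+\gamma)|y|$. It is bounded below only if $K_t>1$. Minimizing over $|y|$ gives (9). ∎

**Lemma B.2.** *In Lemma B.1, $K_t^2\ge\gamma^2h_t/2$. If $\gamma=1$, then $K_t$ is decreasing and $K_t^2\ge2(L-t)-1$.*

**Proof.** By (9), $K_t\ge\gamma^2K_{t+1}+\gamma^2/K_t$. Multiplying by $K_t$ and using $K_t\ge\gamma^2K_{t+1}$ gives $K_t^2\ge\gamma^4K_{t+1}^2+\gamma^2$. Iterating from $K_{L-1}\ge1$,
$$
K_t^2\ge\gamma^2\sum_{k<L-t}\gamma^{4k}\ge\frac{\gamma^2h_t}{1+\gamma^2}\ge\frac{\gamma^2h_t}2 .
$$
For $\gamma=1$, put $G=K_t-1$. Then $1\le K_{t+1}\le K_t-1/G$, which forces $G\ge1$. Squaring gives
$$
K_{t+1}^2\le K_t^2-2-2/G+1/G^2\le K_t^2-2 .
$$
Iterating from $K_{L-1}\ge1$ completes the proof. ∎

**Lemma B.3.** *Let $\gamma=1$. Suppose $\beta$ is nonincreasing and its tail from $1$ is stable. Then $b_{2k}\ge k+1$, and hence $\beta_{2k}\le1/k$, whenever $2\le2k\le L-2$.*

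**Proof.** Use (8) with $j=1$ and $q_t=\min(t,2k-t)$ for $0\le t\le2k$. Then $y_t=\pm1$ and $\sum_t|q_ty_t|=k^2$. Since $2q_ty_t=q_t^2-q_{t-1}^2+1$ and $b_t$ is nondecreasing,
$$
\sum_{t=1}^{2k}2b_tq_ty_t=\sum_{t=1}^{2k-1}(b_t-b_{t+1})q_t^2+\sum_{t=1}^{2k}b_t\le2kb_{2k}.
$$
Thus $0\le S_{2k}\le2k(b_{2k}-k-1)$. ∎

### B.3 Proof of Theorem 4.2

For a stable schedule and $j\le L-2$, Lemmas B.1 and B.2 give
$$
2/\beta_j\ge2b_j-2=1+K_{j+1}\ge1+\sqrt{2(L-j)-3}\ge\sqrt{2(L-j)} .
$$
This is the pointwise bound in (b).

From now on take $j=0$ in Lemma B.1. For $1\le t\le L-2$, put $\sigma_t=(1-K_{t+1}/K_t)^{1/2}\in(0,1)$. By (9), $(K_t-b_t)^2\le K_t(K_t-K_{t+1})=K_t^2\sigma_t^2$. Therefore
$$
\frac{K_{t+1}}{1+\sigma_t}=K_t(1-\sigma_t)\le b_t\le2K_t. \tag{10}
$$

**Part (a).** Take $k=\lfloor L/2\rfloor-1$. Lemma B.3 and (10) give
$$
(L-1)/2\le b_{2k}\le2K_1=4b_0-6\le4/\beta_0 .
$$

**Part (b).** We have $\beta_t=(1+\iota\beta_t)/b_t\le1/b_t+\beta_t^2$. The pointwise bound gives $\beta_0\le1$ and $\sum_{t\le L-2}\beta_t^2=O(\log L)$. By (10),
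$$
\mathcal B(\beta)\le\sum_{t=1}^{L-2}\frac1{K_{t+1}}+\sum_{t=1}^{L-2}\frac{\sigma_t}{K_{t+1}}+O(\log L).
$$
By Lemma B.2, the first sum is at most $\sum_{k=1}^L(2k-1)^{-1/2}\le\sqrt{2L}$.

In the second sum, the indices with $K_{t+1}>L$ contribute at most one in total. For the other indices, use $\sigma_t/K_{t+1}\le\sigma_t^2+K_{t+1}^{-2}$. Lemma B.2 gives $\sum K_{t+1}^{-2}=O(\log L)$. These indices form an interval, and all but the first satisfy $K_t\le L$. Since $\sigma_t^2\le\min\{1,\log(K_t/K_{t+1})\}$, telescoping bounds the sum of $\sigma_t^2$ over them by $1+\log L$.

**Part (c).** We verify Theorem 4.1(iii). Fix $\ell\le L$, $u$ and $y$, and let $T_t$ be the $t$-th summand of $\mathcal E$. Define
$$
W_t=1+z_t+\iota\Big(1+\frac{1-u_t^2}{z_t}\Big)>0,\qquad
\Delta_t=T_t+W_tq_{t-1}^2-W_{t+1}q_t^2 .
$$
Substitute $q_{t-1}=q_t-y_t$ and $z_t-z_{t+1}=1/z_{t+1}$. For $\iota=0$, this gives
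$$
\Delta_t=\frac{q_t^2}{z_{t+1}}+2u_tu_{t+1}q_ty_t+(1+z_t-u_t^2)y_t^2 .
$$
For $\iota=1$, it gives
$$
\Delta_t=\frac{u_{t+1}^2q_t^2}{z_{t+1}}+2u_tu_{t+1}q_ty_t+(1+z_t)u_t^2y_t^2+\frac{1-u_t^2}{z_t}\big\{q_t-(1+z_t)y_t\big\}^2 .
$$
Both expressions are nonnegative by the arithmetic–geometric mean inequality, because $z_t\ge z_{t+1}$. Summing over $t$ gives $\mathcal E\ge W_\ell q_{\ell-1}^2\ge0$.

Finally, $z_t^2=z_{t+1}^2+2+z_{t+1}^{-2}$ implies
$$
2k+1\le z_{L-k}^2\le2k+1+\sum_{i=0}^{k-1}\frac1{2i+1}.
$$
Hence $\beta_{L-k}=(2k)^{-1/2}+O(1/k)$. Summing over $k$ gives the budget. ∎

## Appendix C. Proofs of the Finite-time Results

### C.1 Proof of Theorem 4.3

Apply Proposition 3.2 with $\kappa=1$. Since $\beta_t\le1/6$,
$$
D\ge1-4\beta_t^2-\beta_t\ge\frac{13}{18},\qquad F\le1+6\beta_t^2=1+\frac1{6h_t}.
$$
Young's inequality gives
$$
(\gamma p_{t+1}+\delta_t^\circ)^2\le\Big(1+\frac1{6h_t}\Big)\gamma^2p_{t+1}^2+(1+6h_t)(\delta_t^\circ)^2 .
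$$
For $t\le\ell-2$, the identity $h_t=1+\gamma^2h_{t+1}$ yields
$$
\gamma^2\beta_t/\beta_{t+1}=\gamma\sqrt{1-1/h_t}\le e^{-1/(2h_t)} .
$$
The resulting coefficient of $p_{t+1}^2$ on the right side of (4) is thus at most
$$
\beta_{t+1}e^{1/(3h_t)-1/(2h_t)}\le\beta_{t+1}\Big(1-\frac1{7h_t}\Big)\le\beta_{t+1}-\frac1{42H^{3/2}} .
$$
At $t=\ell-1$ this term is absent, because $p_\ell=0$. For every $t$, the coefficient of $(\delta_t^\circ)^2$ is at most
$$
\beta_t\frac{(1+6h_t)^2}{6h_t}\le\frac{49}{36}\sqrt{h_t}\le\frac32\sqrt H .
$$
Sum (4) over the episode, and use $\beta_0\ge1/(42H^{3/2})$ for the term $p_0^2$. This gives
$$
\|x_\ell\|^2+\frac1{42H^{3/2}}\sum_tp_t^2\le\|x_0\|^2+\frac32\sqrt H\sum_t(\delta_t^\circ)^2 .
$$
Summing over episodes completes the proof. ∎

### C.2 Proof of Theorem 4.4

For both lower bounds we may assume that the tail from $1$ is stable. Otherwise $\mathcal L(\beta)=\infty$ by Theorem 4.1(b). Put $k=\lfloor L/4\rfloor\ge L/8$, and let $A(v)$ be as in Lemma E.1.

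**Part (a).** The upper bound is Theorem 4.3 with $\theta^\circ=0$ and zero rewards.

For the lower bound, let $1\le j\le k$. Then $L-j-1\ge L/2$, so $h_{j+1}\ge H/2$. Since $\gamma\ge1/2$, Lemmas B.1 and B.2 give
$$
2/\beta_j\ge2b_j-2\gamma-1=\gamma^2K_{j+1}\ge\gamma^3\sqrt{h_{j+1}/2}\ge\sqrt H/16 .
$$
Take $v_0=0$ and $v_1=\dots=v_k=1$. Using $1-\gamma\le1/H$ and $1/k\le8/H$,
$$
A(v)\le\frac{32}{\sqrt H}\{(1-\gamma)k+1\}\le\frac{288k}{H^{3/2}} .
$$
Lemma E.1 gives $\mathcal L(\beta)\ge H^{3/2}/576$.

**Part (b), lower bound.** Use an episode of length $4k$. Set $v_t=0$ for $t\le2k$, and $v_{2k+i}=\min(i,2k-i)$ for $0\le i\le2k$. By summation by parts, monotonicity and Lemma B.3,
$$
2A(v)=\sum_{t=2k}^{4k-1}\beta_t(v_t-v_{t+1})^2+\sum_{t=2k+1}^{4k-1}(\beta_t-\beta_{t-1})v_t^2\le2k\beta_{2k}\le2 .
$$
Since $\|v\|^2=(2k^3+k)/3$, Lemma E.1 gives $\mathcal L(\beta)\ge k^3/3$.

**Part (b), upper bound.** Take $\beta_t\equiv\beta_0=1/(20L)$ and put $\kappa_t=1+t/(10L^2)$. Apply Proposition 3.2 with $\theta^\circ=0$, zero rewards and $\kappa=\kappa_t+1/(25L^2)$.

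Both $\kappa-1$ and $|m_t-1|$ are at most $1/(10L)$. Hence $|\kappa m_t-1|\le0.21/L$ and $D\ge0.8$. It follows that $F\le\kappa+0.056/L^2\le\kappa_{t+1}$, so
$$
\|x_{t+1}\|^2-\|x_t\|^2+\frac{p_t^2}{500L^3}\le\beta_0(\kappa_{t+1}p_{t+1}^2-\kappa_tp_t^2).
$$
Over an episode, the right side telescopes to a nonpositive number. Summing over episodes gives $\mathcal L(\beta)\le500L^3$. ∎

## Appendix D. Proof of Theorem 4.5

**Lower bound in (6).** Put $\underline\gamma=2\sqrt{1-s}/(2-s)$ and $\kappa_t=2t/\{(2-s)(t+1-s)\}\in[0,2)$. Direct calculation and Bernoulli's inequality give
$$
(2-\kappa_t)\kappa_{t+1}=\underline\gamma^2\frac{t+1}{t+1-s}\ge\underline\gamma^2\Big(1+\frac s{t+1}\Big)\ge\underline\gamma^2\frac{w_t}{w_{t+1}} .
$$
Hence
$$
2\underline\gamma\,w_tv_tv_{t+1}\le(2-\kappa_t)w_tv_t^2+\kappa_{t+1}w_{t+1}v_{t+1}^2 .
$$
Summing over $t$ gives $\gamma_c\ge\underline\gamma$.

**Upper bound in (6).** Put $\tau=s/(2+2s)$ and $r=\sqrt{(1-\tau)/(1+\tau)}$. Use truncations of the sequence $v_t=(t+1)r^t/\sqrt{w_t}$. Since $\sqrt{w_t/w_{t+1}}\ge1+s/\{2(t+2)\}$,
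$$
\sum_tw_tv_t^2=\frac{1+r^2}{(1-r^2)^3},\qquad
\sum_tw_tv_tv_{t+1}\ge\frac{2r}{(1-r^2)^3}+\frac{sr}{2(1-r^2)^2}.
$$
Consequently,
$$
\gamma_c^{-2}\ge(1-\tau^2)\Big(1+\frac{s\tau}{2(1+\tau)}\Big)^2\ge1+s\tau-(1+s)\tau^2=\frac{(2+s)^2}{4(1+s)} .
$$

**Part (a).** If $\gamma>\gamma_c$, some finitely supported $v$ has $A(v)<0$. Apply Lemma E.1.

**Part (b).** Consider the tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-\gamma_c\sqrt{w_t/w_{t+1}}$. By the definition of $\gamma_c$, all its leading finite sections are positive semidefinite.

They are in fact positive definite. A null vector of one section, extended by zero, would be a null vector of the next section. Its last nonzero coordinate would then contradict the equation in the following row.

The Cholesky pivots
$$
\omega_0=2,\qquad\omega_{t+1}=2-\frac{\gamma_c^2w_t}{w_{t+1}\omega_t}
$$
are therefore positive. Positivity of $\omega_{t+1}$ implies $\omega_t\ge\gamma_c^2/2$.

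Now put $\kappa_t=2-\omega_t$ and $\rho=\gamma/\gamma_c$, so that $g=\gamma_c^2\rho(1-\rho)\le1/4$. Apply Proposition 3.2 with $\kappa=\kappa_t+g/4\in[0,2]$. Since $\beta_t\le g/24$,
$$
D\ge2-\kappa-5\beta_t-8\beta_t^2\ge\omega_t-g/2\ge\rho\,\omega_t .
$$
By convexity, $(\gamma p_{t+1}+\delta_t^\circ)^2\le\gamma^2p_{t+1}^2/\rho+(\delta_t^\circ)^2/(1-\rho)$. Also $\beta_t\gamma_c^2/\omega_t=\kappa_{t+1}\beta_{t+1}$. Thus (4), with $F\le1/D$, gives
$$
\|x_{t+1}\|^2-\|x_t\|^2+\frac g4\beta_tp_t^2\le\kappa_{t+1}\beta_{t+1}p_{t+1}^2-\kappa_t\beta_tp_t^2+\frac2g\beta_t(\delta_t^\circ)^2 .
$$
Sum over the episode, using $\kappa_0=p_\ell=0$. Stability follows by taking $\theta^\circ=0$ and zero rewards. ∎

## Appendix E. Auxiliary Lemma

**Lemma E.1 (Scalar chains).** *Let $v\in\mathbb R^\ell$ be nonzero, with $\ell\le L$ and $v_\ell=0$. Put*
$$
A(v)=\sum_{t<\ell}\beta_tv_t(v_t-\gamma v_{t+1}).
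$$
*The deterministic zero-reward chain with scalar features $\eta v_t$ has episode multiplier $M=1-\eta^2A(v)+O(\eta^4)$ as $\eta\to0$. If $A(v)<0$ and $\eta$ is small, its iterates diverge geometrically from every nonzero initial value. If $A(v)\le\bar A$ for some $\bar A>0$, then $\mathcal L(\beta)\ge\|v\|^2/(2\bar A)$.*

**Proof.** Step $t$ multiplies $\theta$ by $1-\tilde\beta_t\eta^2v_t(v_t-\gamma v_{t+1})$, and $\tilde\beta_t=\beta_t+O(\eta^2)$. This gives the expansion of $M$ and the divergence claim.

Starting from $\theta=1$, the total squared prediction is
$$
\{\eta^2\|v\|^2+O(\eta^4)\}\sum_{n\ge0}M^{2n}.
$$
If $A(v)\le\bar A$, then $M^2\ge1-2\eta^2\bar A-O(\eta^4)$. Letting $\eta\to0$ proves the last claim. ∎
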